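# Optimality of Wasserstein Among Tractable Value-Aware Losses for Model-based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The value-aware model learning (VAML) loss is equivalent to the Wasserstein metric when it ranges over a whole ball of Lipschitz functions. In a given environment, however, only part of this ball consists of value functions, so one may hope for a loss that tracks them more closely. We show that, unless P = NP, no efficiently computable loss has a better guarantee. For $K$-Lipschitz dynamics with $\gamma K<1$, Wasserstein estimates the value-aware error within a factor $(1+\gamma K)/(1-\gamma K)$. Under the max and mellowmax backups, every smaller factor is NP-hard to achieve, even when the true dynamics are known. We also find the exact approximation threshold for the $\epsilon$-greedy backup, for $\gamma K\ge1$ on state spaces of bounded aspect ratio, and for the planning error of a model.

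## 1 Introduction

A model-based agent uses its model to plan, so the model should be judged by the errors that reach the planner. Farahmand et al. (2017) formalized this idea as the VAML loss, the largest error in a Bellman backup over a class of value functions. Asadi et al. (2018a) showed that 1-Lipschitz rewards and $K$-Lipschitz transitions with $\gamma K<1$ give $1/(1-\gamma K)$-Lipschitz value functions under several backup operators. Taking the class to be all functions with this constant, they identified VAML with a multiple of the squared Wasserstein metric.

For a smaller class the identity becomes an upper bound, as noted in the survey of Zhu et al. (2026). The class that matters in a given environment consists of the value functions that it actually produces as the reward varies. This leaves room for a better loss, for instance one whose ground metric depends on the dynamics (Ferns et al., 2004).

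Existing tightness results do not exclude such a loss. They give particular MDPs that attain the Lipschitz bound (Maran et al., 2023) or a bound on value error (Asadi et al., 2018b; Lobel & Parr, 2024). An algorithm might recognize those MDPs and give sharper answers on the others. The closest hardness result we know is by Bellemare et al. (2019): for a fixed reward, exactly maximizing a signed combination of state values over policies is NP-hard. Our constructions also resemble interval linear systems, whose solution sets are hard to enclose (Kreinovich & Lakeyev, 1996). Neither work gives an approximation threshold for a model loss.

We determine this threshold exactly. For max and mellowmax, it is the factor already achieved by Wasserstein, which makes no use of the subsequent dynamics. For $\epsilon$-greedy it is smaller, and it is achieved by a Wasserstein distance between occupancies. We then show that, for $1\le K<1/\gamma$, the value-error bound of Asadi et al. (2018b) is optimal in the same sense.

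## 2 Background

### 2.1 MDPs and Backup Operators

Let $\mathcal S$ be a set of $n$ states, $\mathcal A$ a finite action set, and $\gamma\in(0,1)$. Write $T_a$ for the transition matrix of action $a$. Signed measures are row vectors, and $\mathbf 1_x$ is the unit vector at $x$.

The backup operator $f:\mathbb R^{\mathcal A}\to\mathbb R$ is one of those considered by Asadi et al. (2018a):
$$\max,\qquad \mathrm{mean},\qquad \epsilon\,\mathrm{mean}+(1-\epsilon)\max,\qquad mm_\beta(x)=\tfrac1\beta\log \mathrm{mean}(e^{\beta x})\quad(\beta>0).$$
We set $\epsilon=0$ for max and mellowmax, and $\epsilon=1$ for mean. Let $\mathcal P_\epsilon$ be the set of distributions giving each action probability at least $\epsilon/|\mathcal A|$. Let $p^a\in\mathcal P_\epsilon$ put the remaining mass $1-\epsilon$ on $a$.

Each operator maps the constant vector $(c,\dots,c)$ to $c$. Also, for all $x,y$,
$$f(x)-f(y)=\langle p,x-y\rangle\quad\text{for some }p\in\mathcal P_\epsilon. \tag{1}$$
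Indeed, max and mellowmax are monotone and commute with adding constants, so their increments lie between the extreme entries of $x-y$. The other cases follow by linearity.

Generalized Value Iteration (Littman & Szepesvári, 1996) is therefore a contraction. It converges to the unique solution of
$$Q_R(s,a)=R(s,a)+\gamma (T_av_R)(s),\qquad v_R(s)=f\big(Q_R(s,\cdot)\big).$$

### 2.2 Lipschitz Continuity and Wasserstein

Let $d$ be a metric on $\mathcal S$. For a signed measure $\xi$ of total mass zero, define
$$W(\xi):=\max\{\xi g:\ g\text{ is 1-Lipschitz}\}.$$
By Kantorovich–Rubinstein duality, $W(\mu_1-\mu_2)$ is the least expected distance under a coupling of $\mu_1$ and $\mu_2$.

We assume throughout that $T$ is *$K$-Lipschitz*:
$$W\big(T(\cdot|s,a)-T(\cdot|s',a)\big)\le K\,d(s,s')\quad\text{for all }s,s',a.$$
A reward is *admissible* if each $R(\cdot,a)$ is 1-Lipschitz. The *aspect ratio* of $\mathcal S$ is its largest distance divided by its smallest positive distance. Given an upper bound $\Phi\in[1,\infty]$ on the aspect ratio, put
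$$\kappa:=\gamma K,\qquad C=C(\Phi):=\sum_{t\ge0}\gamma^t\min(K^t,\Phi).$$
If $\kappa<1$, then $C(\infty)=1/(1-\kappa)$ is the constant of Asadi et al. (2018a). For every $\gamma$ and $K$, dominated convergence gives $C(\Phi)/\Phi\to0$ as $\Phi\to\infty$.

### 2.3 Hardness of Approximation

The parameters $\gamma,K,\epsilon,\beta$, and $\Phi$ when finite, are fixed rationals with $K>0$. Distances and transition probabilities are rational inputs. An algorithm *approximates* $x$ *within* $\rho\ge1$ if it returns $y$ with $y\le x\le\rho y$.

A *Label Cover* instance is a bipartite graph on $J\cup U$, without isolated vertices, with a map $\pi_{ju}:\mathcal A\to\Sigma$ on each edge. A labeling $(a^*_j,b^*_u)$ satisfies the edge $(j,u)$ if $\pi_{ju}(a^*_j)=b^*_u$. We use two published results.

**Fact 1** (Arora et al., 1998; Raz, 1998). For each $\delta>0$ there are finite sets $\mathcal A,\Sigma$ and a polynomial-time map from 3SAT formulas to Label Cover instances with the following property. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, every labeling satisfies at most a $\delta$ fraction of the edges.

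**Fact 2** (Håstad, 2001). For formulas with three literals per clause, it is NP-hard to distinguish satisfiable formulas from those in which every assignment satisfies at most $9/10$ of the clauses.

## 3 The VAML Loss of a Fixed Environment

**Definition 1.** The *value-aware error* of a signed measure $\xi$ of mass zero is
$$N(\xi):=\sup_{R\text{ admissible}}|\xi v_R|.$$

Over the class $\{v_R\}$, the VAML loss of a model $\widehat T$ at $(s,a)$ is $N\big(T(\cdot|s,a)-\widehat T(\cdot|s,a)\big)^2$. We state approximation factors for $N$. Those for the loss are their squares.

We first compare $N$ with two tractable quantities. The next lemma is a concave-modulus version of the Lipschitz and Hölder arguments of Asadi et al. (2018a) and Maran et al. (2023).

**Lemma 1 (Modulus Lemma).** Let $\psi$ be concave and nondecreasing on $[0,\infty)$, with $\psi(0)=0$. Suppose $\psi(x)\ge x+\gamma\psi(Kx)$ for every distance $x$ in $\mathcal S$. Then, for admissible $R$ and $x=d(s,s')$,
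$$|v_R(s)-v_R(s')|\le\psi(x),\qquad \gamma|T_av_R(s)-T_av_R(s')|\le\psi(x)-x.$$
In particular, $v_R$ is $C$-Lipschitz and $\gamma T_av_R$ is $(C-1)$-Lipschitz.

*Proof.* Suppose $v$ satisfies the first bound. An optimal coupling and Jensen's inequality give $|T_av(s)-T_av(s')|\le\psi(Kx)$, so $v$ satisfies the second bound. By (1), the backup of $v$ again satisfies the first. Iterate from $v=0$ and take the limit.

For the last claim, use $\psi(x)=\sum_t\gamma^t\min(K^tx,\operatorname{diam}\mathcal S)$. At every distance $x$ it satisfies $\psi(x)=x+\gamma\psi(Kx)$ and $\psi(x)\le Cx$. ∎

**Lemma 2.** $\ \dfrac{W(\xi)}{1+\kappa}\le N(\xi)\le C\,W(\xi)$.

*Proof.* The upper bound follows from Lemma 1. If $g$ is $1/(1+\kappa)$-Lipschitz, then the shaping reward $R(\cdot,a)=g-\gamma T_ag$ (Ng et al., 1999) is admissible and has $v_R=g$. This gives the lower bound. ∎

Now fix any action $a_0$, let $P=\sum_ap^{a_0}(a)T_a$, and define
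$$W_P(\xi):=W\big(\xi(I-\gamma P)^{-1}\big).$$
For $\xi=\mu_1-\mu_2$, this is the Wasserstein distance between the unnormalized discounted occupancies of $P$ started from $\mu_1$ and $\mu_2$. It is computed by one linear system and one linear program.

**Lemma 3 (Occupancy Lemma).** $\ W_P(\xi)\le N(\xi)\le\tau\,W_P(\xi)$, where
$$\tau:=1+2(1-\epsilon)(C-1).$$

*Proof.* Let $r$ be 1-Lipschitz and $u=(I-\gamma P)^{-1}r$. The reward $R_M(s,\cdot)=r(s)+M\mathbf 1_{a_0}-f(M\mathbf 1_{a_0})$ is admissible. For each of our operators,
$$f(x+M\mathbf 1_{a_0})-f(M\mathbf 1_{a_0})\to\langle p^{a_0},x\rangle\quad\text{as }M\to\infty.$$
So the backup of $u$ under $R_M$ tends to $r+\gamma Pu=u$, and contraction gives $v_{R_M}\to u$. Maximizing $\xi u$ over $r$ proves the lower bound.

Next let $R$ be admissible, $v=v_R$, and $r=v-\gamma Pv$. By (1), for any $s,s'$ there is $p\in\mathcal P_\epsilon$ with
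$$r(s)-r(s')=\sum_ap(a)\big(R(s,a)-R(s',a)\big)+\gamma\sum_a\big(p(a)-p^{a_0}(a)\big)\big(T_av(s)-T_av(s')\big).$$
Since $\|p-p^{a_0}\|_1\le2(1-\epsilon)$, Lemma 1 shows that $r$ is $\tau$-Lipschitz. The upper bound follows from $\xi v=\xi(I-\gamma P)^{-1}r$. ∎

## 4 Optimality of Wasserstein for the VAML Loss

### 4.1 Paired MDPs

Assume for now that $K\ge1$.

**Definition 2.** A *signed system* consists of nodes $i$ with lengths $\ell_i>0$ and, for each action, a real matrix $B_a$ such that
$$\sum_k|B_a(i,k)|\le1,\qquad\sum_k|B_a(i,k)|\,\ell_k\le K\ell_i.$$
Its *paired MDP*, with a parameter $D\ge\max_i\ell_i$, is defined as follows.

- There are two *paired states* $i^+,i^-$ for each node, an absorbing state $o$, and any number of *free states*.
- We set $d(i^+,i^-)=\ell_i$. All other distinct states are at distance $D$.
- From $i^\pm$, action $a$ leads to node $k$ with probability $|B_a(i,k)|$. The sign is kept if $B_a(i,k)>0$ and flipped otherwise. The remaining probability goes to $o$.
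- Transitions out of free states are arbitrary.

This MDP is $K$-Lipschitz. Within a pair, couple the two transitions through the same node $k$. For any other two states, use $W\le D\le KD$.

The *gap* of a function $v$ at node $i$ is $g_i=v(i^+)-v(i^-)$.

**Lemma 4 (Pairing Lemma).** Consider the equations
$$g_i=r_i+\gamma\sum_ap_i(a)(B_ag)_i,\qquad|r_i|\le\ell_i,\quad p_i\in\mathcal P_\epsilon. \tag{2}$$

1. For each admissible $R$, the gaps of $v_R$ satisfy (2) for some $r$ and $p$.
2. Let $f=\epsilon\,\mathrm{mean}+(1-\epsilon)\max$ with $\epsilon\in[0,1]$. Let $g$ satisfy (2) with $p_i=p^{a_i}$ for some actions $a_i$, and put $M_i=\gamma\max_a|(B_ag)_i|$. Suppose $\ell_i+2M_i\le D$ at every node whose row depends on the action. Then some admissible $R$ has $v_R(i^\pm)=\pm g_i/2$ and $v_R(o)=0$. Its values at free states may be chosen arbitrarily in $[-D/2,D/2]$.

*Proof.* For 1, apply (1) to
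$$Q_R(i^+,a)-Q_R(i^-,a)=R(i^+,a)-R(i^-,a)+\gamma(B_ag)_i.$$

For 2, put $b_i=0$ if row $i$ does not depend on the action. Otherwise put $b_i=M_i\big(\mathbf 1_{a_i}-p_i(a_i)\big)\in\mathbb R^{\mathcal A}$. In both cases $\langle p_i,b_i\rangle=0$. Set
$$R(i^\pm,a)=\pm r_i/2+b_i(a),\qquad R(o,a)=0.$$
These rewards lie in $[-D/2,D/2]$ and differ by at most $\ell_i$ within a pair, so $R$ is admissible.

Backing up the proposed values gives the action values
$$\pm\tfrac12\big(r_i+\gamma(B_ag)_i\big)+b_i(a)$$
at $i^\pm$. By the choice of $M_i$, action $a_i$ is a maximizer. Hence $f$ returns their $p_i$-average, which is $\pm g_i/2$. The paired states and $o$ form a closed set, so uniqueness of the fixed point finishes the proof. ∎

The following three observations let us prove hardness for $N(\xi)$ alone, with $K\ge1$, and without treating mellowmax separately.

**(O1) Model errors.** Suppose $\xi$ is supported on the $n'$ paired states and has entries in $[-1,1]$. Add a free state whose transition under $T$ is uniform on the paired states. Let $\widehat T=T-\xi/n'$ there and $\widehat T=T$ elsewhere. Then $\widehat T$ is a $K$-Lipschitz model with value-aware error $N(\xi)/n'$ at that state.

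**(O2) Mellowmax.** For any rewards and transitions, the values and action values under max and $mm_\beta$ differ by at most $\log|\mathcal A|/(\beta(1-\gamma))$. Multiplying all distances by $\Lambda$ preserves $K$ and $\Phi$, and multiplies the admissible rewards and their max-values by $\Lambda$. A $\Lambda$ with polynomially many bits makes the difference negligible in each reduction below.

**(O3) The case $K<1$.** Build the instance for discount $\kappa$ and Lipschitz constant $1$. Then replace every transition distribution $\mu$, in $T$ and $\widehat T$, by $K\mu+(1-K)\mathbf 1_o$. The result is $K$-Lipschitz. Its value functions at discount $\gamma$ differ from the original ones by constants. Model errors are multiplied by $K$, and $C$ is unchanged.

### 4.2 Encoding Label Cover

Fix an integer $q\ge3$ and apply Fact 1 with $\delta=q^{-3}$. The labels in $\mathcal A$ will be the actions. Expectations over $j$ and $u$ refer to a uniformly random edge $(j,u)$.

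On $Y=U\times\{1,\dots,q\}^\Sigma$ we define three kinds of distribution:

- $\nu_j$ draws a random neighbor $u$ of $j$ and a uniform $x$.
- $\nu_{j,a}$ draws $u$ in the same way, and then a uniform $x$ subject to $x_{\pi_{ju}(a)}=1$.
- $\nu=\mathbb E_j\nu_j$.

This encoding is a biased long code (Dinur & Safra, 2005). Decoding labels from squared coefficients follows Håstad (2001).

**Lemma 5 (Decoding Lemma).**

1. Suppose $(a_j^*,b_u^*)$ satisfies every edge, and call $(u,x)$ *marked* if $x_{b^*_u}=1$. The marked set has probability $1$ under $\nu_{j,a^*_j}$, probability $1/q$ under $\nu_j$, and probability at least $1/q$ under every $\nu_{j,a}$.
2. If the formula is unsatisfiable, then every $z:Y\to\mathbb R$ satisfies
$$\mathbb E_j\max_a|\nu_{j,a}z-\nu_jz|\le\|z\|_\infty/q.$$

*Proof.* Part 1 follows from the independence of the coordinates of $x$.

For 2, scale so that $\|z\|_\infty\le1$. The functions $\phi_b(x)=q\,[x_b=1]-1$ are orthogonal under the uniform distribution, with squared norm $q-1$. Put $c_u(b)=\mathbb E_x\,z(u,x)\phi_b(x)$. Bessel's inequality gives $\sum_bc_u(b)^2\le q$, and by definition
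$$\nu_{j,a}z-\nu_jz=\mathbb E\big[c_u(\pi_{ju}(a))\mid j\big].$$
Label each $j$ by an action $a_j$ attaining the maximum in the statement. Label each $u$ at random, giving $b$ probability at least $c_u(b)^2/q$. The expected fraction of satisfied edges is at most $q^{-3}$, so
$$\mathbb E\,c_u(\pi_{ju}(a_j))^2\le q^{-2}.$$
The claim follows from Cauchy–Schwarz. ∎

### 4.3 The Threshold

> **Theorem 1.** Suppose that either $\gamma K<1$ and $\Phi=\infty$, or $2C(\Phi)\le\Phi<\infty$. The value-aware error of a model can be approximated in polynomial time within
> $$\tau=1+2(1-\epsilon)(C-1),$$
> and approximating it within any constant $\rho<\tau$ is NP-hard.
>
> In the first case, for max and mellowmax, $\tau=\dfrac{1+\gamma K}{1-\gamma K}$, and the rescaled Wasserstein metric $W/(1+\gamma K)$ attains this factor.

The second condition holds for every $\gamma$ and $K$ once $\Phi$ is large enough.

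*Proof.* The positive claims are Lemmas 2 and 3. For hardness we may take $\Phi$ finite, since $C(\Phi)\uparrow C(\infty)$. By (O1)–(O3), it is enough to treat $N(\xi)$ with $K\ge1$ and $f$ as in part 2 of Lemma 4.

*Construction.* Let $t_0\ge1$ be the first index from which $\min(K^t,\Phi)$ is constant. For each $y\in Y$, create a chain of nodes $(y,1),\dots,(y,t_0)$, where $(y,t)$ has length $\min(K^t,\Phi)$. Under every action, each chain node has entry $1$ at its successor, and the last has entry $1$ at itself. By (2),
$$|g_{(y,1)}|\le G:=\sum_{t\ge1}\gamma^{t-1}\min(K^t,\Phi)=\frac{C-1}{\gamma}.$$
The values $\pm G$ are obtained by taking $r=\pm\ell$ along the chain.

For each $j\in J$, create a node of length $1$ with $B_a\big(j,(y,1)\big)=\nu_{j,a}(y)$. Take $D=\Phi$, so the aspect ratio is $\Phi$. Let $\xi$ be the signed measure defined by
$$\xi v=\mathbb E_j\,g_j-\gamma\sum_y\nu(y)\,g_{(y,1)}.$$
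The second term cancels the future value at $j$, unless the choice of actions can bias that value. Precisely, with $z(y)=g_{(y,1)}/G\in[-1,1]$, equation (2) gives
$$\xi v_R=\mathbb E_j\,r_j+(C-1)\,\mathbb E_j\sum_ap_j(a)\big(\nu_{j,a}z-\nu_jz\big). \tag{3}$$

*Unsatisfiable formulas.* By (3) and Lemma 5,
$$N(\xi)\le N_0:=1+\frac{C-1}{q}.$$

*Satisfiable formulas.* Take $z=1$ on marked points and $z=-1$ elsewhere. Take $r_j=1$ and $p_j=p^{a^*_j}$. Only the rows of the nodes $j$ depend on the action, and there $\ell_j+2M_j\le2C-1\le D$. So Lemma 4 realizes these gaps by an admissible reward.

By Lemma 5, every difference $\nu_{j,a}z-\nu_jz$ is nonnegative, and the one for $a_j^*$ equals $2(1-1/q)$. Thus
$$N(\xi)\ge N_1:=1+2(1-\epsilon)(1-1/q)(C-1).$$

For a large constant $q$ we have $N_1/N_0>\rho$, and the construction has polynomial size. An approximation within $\rho$ would therefore decide 3SAT. ∎

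The theorem concerns estimating a loss, whereas a learner only needs to choose a model. Choosing is just as hard. Score each model by its largest value-aware error over state-action pairs.

**Corollary 1.** In the setting of Theorem 1, minimizing the largest $W_P$ error over a list of models gives a score within $\tau$ of the best. Unless P = NP, no polynomial-time rule guarantees a constant $\rho<\tau$, even given $T$ and only two candidates.

*Proof.* The first claim follows from Lemma 3.

Given two formulas, take the disjoint union of their signed systems, with measures $\xi_1$ and $\xi_2$. Form one candidate from each measure as in (O1), using the same free state. If exactly one formula is satisfiable, a rule with factor $\rho<N_1/N_0$ must reject the candidate of that formula. So the rejected formula is satisfiable whenever either one is.

We finish with the self-reduction of Selman (1979). Given $\varphi$, apply the rule to the two formulas obtained by fixing its first variable. Keep the rejected one and repeat. If $\varphi$ is satisfiable, this finds a satisfying assignment, which can be checked. ∎

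## 5 Optimality of Wasserstein for Planning Error

We now pass from one backup to the output of the planner. Let $\widehat Q_R,\widehat v_R$ be the values under $\widehat T$, and define
$$\mathrm{Err}:=\sup_{R\text{ admissible}}\|Q_R-\widehat Q_R\|_\infty,\qquad\Delta:=\max_{s,a}W\big(T(\cdot|s,a)-\widehat T(\cdot|s,a)\big).$$
The upper bound in the next lemma was proved for Markov reward processes by Asadi et al. (2018b).

**Lemma 6.** If $\kappa<1$, then
$$\frac{\gamma\Delta}{(1+\gamma)(1+\kappa)}\le\mathrm{Err}\le\frac{\gamma\Delta}{(1-\gamma)(1-\kappa)}.$$

*Proof.* We have
$$Q_R-\widehat Q_R=\gamma(T-\widehat T)v_R+\gamma\widehat T(v_R-\widehat v_R). \tag{4}$$
By (1), the last term has norm at most $\gamma\|Q_R-\widehat Q_R\|_\infty$. So $\gamma\|(T-\widehat T)v_R\|_\infty$ lies between $1-\gamma$ and $1+\gamma$ times $\|Q_R-\widehat Q_R\|_\infty$. Take the supremum over $R$ and apply Lemma 2. ∎

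At the lower end successive errors cancel, and at the upper end they compound. We show that it is hard to tell these two situations apart.

> **Theorem 2.** Let $f$ be max or mellowmax, let $1\le K<1/\gamma$, and let $\Phi=\infty$. A multiple of $\Delta$ approximates $\mathrm{Err}$ within
> $$\frac{(1+\gamma)(1+\gamma K)}{(1-\gamma)(1-\gamma K)}.$$
> Approximating $\mathrm{Err}$ within any smaller constant is NP-hard.

*Proof.* The first claim is Lemma 6. For the second, (O2) lets us take $f=\max$. Fix integers $m\ge2$ and $q\ge3$, a rational $\theta\in(0,1)$, and a finite $\Phi_0\ge2C(\Phi_0)$. Put $\gamma'=\gamma(1-\theta)$.

*Construction.* Build the signed system of Theorem 1 with $\Phi_0$ in place of $\Phi$, and let $N_0,N_1$ be its two bounds. Take one disjoint copy for each $\mathbf y\in Y^m$, with measure $\xi_{\mathbf y}$. Set $D=2\Phi_0/(1-\gamma)$, and let $n'$ be the total number of paired states.

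The free states are the sequences $(j_1,a_1,\dots,j_{t-1},a_{t-1},j_t)$ with $1\le t\le m$. Such a state together with an action is a *history* $h=(j_1,a_1,\dots,j_t,a_t)$ of depth $t$.

Under $T$, the history $h$ leads with probability $\theta$ to a uniform paired state. Otherwise it leads to $(h,j)$ for a fresh random $j$, or to $o$ if $t=m$. The model differs from $T$ only at histories, where
$$T(\cdot|h)-\widehat T(\cdot|h)=\frac{\theta}{n'}(-1)^tw_t\sum_{\mathbf y}\mu_h(\mathbf y)\,\xi_{\mathbf y},\qquad
\mu_h=\nu_{j_1,a_1}\otimes\dots\otimes\nu_{j_t,a_t}\otimes\nu^{\otimes(m-t)}.$$
Here $w_t=1$ for $t<m$, and $w_m=1/(1+\gamma')$. Each entry of the perturbation is at most $\theta/n'$ in size, so $\widehat T$ is a transition kernel. Both kernels are $K$-Lipschitz, and the instance has polynomial size.

Fix an admissible $R$. The two MDPs have the same values and action values at the paired states and at $o$. Define
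$$z(\mathbf y)=\xi_{\mathbf y}v_R,\qquad Z(h)=\mu_hz,\qquad X(h)=(-1)^t\frac{n'}{\gamma\theta}\big(Q_R-\widehat Q_R\big)(h).$$
By (4), $X(h)=Z(h)/(1+\gamma')$ at depth $m$. At smaller depths, (4) and (1) give distributions $p_{h,j}$ with
$$X(h)=Z(h)-\gamma'\,\mathbb E_j\sum_ap_{h,j}(a)X(h,j,a). \tag{5}$$

*Unsatisfiable formulas.* In this case $\|z\|_\infty\le N_0$. For $h$ of depth $t<m$, let $z_h(y)$ be the $\mu_h$-average of $z$ with coordinate $t+1$ fixed to $y$. Then $Z(h)=\nu z_h$ and $Z(h,j,a)=\nu_{j,a}z_h$. Lemma 5 gives
$$\Big|\mathbb E_j\sum_ap_{h,j}(a)Z(h,j,a)-Z(h)\Big|\le N_0/q.$$
Since $1-\gamma'/(1+\gamma')=1/(1+\gamma')$, backward induction in (5) yields
$$\Big|X(h)-\frac{Z(h)}{1+\gamma'}\Big|\le\frac{(m-t)N_0}{q}.$$
Therefore
$$\frac{n'}{\gamma\theta}\,\mathrm{Err}\le N_0\Big(\frac1{1+\gamma'}+\frac mq\Big). \tag{6}$$

*Satisfiable formulas.* Let $k(\mathbf y)$ be the length of the longest prefix of $\mathbf y$ consisting of marked points. In copy $\mathbf y$, use the solution of (2) from Theorem 1, with $r$ and $g$ multiplied by $(-1)^{k(\mathbf y)}$. Lemma 4 then gives a reward with $z(\mathbf y)=(-1)^{k(\mathbf y)}N_1$. At a free state ending in $j$, give reward $0$ to $a_j^*$ and $-D/2$ to every other action.

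By (2), $|g_i|\le\Phi_0/(1-\gamma)$, so values at paired states lie in $[-D/4,D/4]$. Backward induction now shows, in both MDPs, that the action value of $a^*_j$ lies in this interval and that all other action values are at most $-D/4$. So $a_j^*$ is optimal in both, and (5) holds with $p_{h,j}=\mathbf 1_{a^*_j}$.

Consider a history of depth $t$ that uses only these actions. Under $\mu_h$, the first $t$ coordinates are marked. The next one, if it exists, is marked with probability $1/q$. Hence $(-1)^tZ(h)\ge(1-2/q)N_1$. Unrolling (5) from depth one gives
$$\frac{n'}{\gamma\theta}\,\mathrm{Err}\ge(1-2/q)\,N_1\sum_{i=0}^{m-2}(\gamma')^i. \tag{7}$$

Let $q\to\infty$, $m\to\infty$, $\theta\to0$ and $\Phi_0\to\infty$, in this order. The ratio of the bounds (7) and (6) tends to
$$\big(2C(\infty)-1\big)\frac{1+\gamma}{1-\gamma}=\frac{(1+\gamma)(1+\kappa)}{(1-\gamma)(1-\kappa)}.$$
So any smaller constant is exceeded for some fixed choice of the parameters. ∎

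## 6 Two Actions and the Condition $\gamma K<1$

The number of actions in Theorems 1 and 2 is a constant that grows as the factor approaches the threshold. We now show that two actions already force the right order of growth for the value-aware error. We also describe what happens for $\gamma K\ge1$ when the aspect ratio is unrestricted.

**Lemma 7.** For admissible $R$, the Lipschitz constant of $v_R$ is $O(n)$ if $\kappa=1$ and $2^{O(n)}$ if $\kappa>1$. The implied constants depend only on $\gamma$ and $K$.

*Proof.* Call $\lambda\in2^{\mathbb Z}$ *active* if some distance lies in $[\lambda,2\lambda)$. It is folklore that there are $O(n)$ active scales, and we include the argument.

In a minimum spanning tree, the path between two points at distance $x$ has edges of length at most $x$ and total length at least $x$. So each active $\lambda$ satisfies $\sum_{e:|e|<2\lambda}|e|/\lambda\ge1$, where $e$ ranges over the tree edges. Summed over $\lambda$, each edge contributes at most $4$. Thus at most $4n$ scales are active.

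Working down from the largest active scale, define
$$c_\lambda=\frac2{1-\gamma}\Big(1+(\kappa-1)\sum_{\lambda'>\lambda}c_{\lambda'}\Big),\qquad\psi(x)=\sum_\lambda c_\lambda\min(x,\lambda),$$
with all sums over active scales. Take a distance $x\in[\lambda,2\lambda)$. In $\psi(x)-\gamma\psi(Kx)$, a scale $\lambda'\le\lambda$ contributes $(1-\gamma)c_{\lambda'}\lambda'$. A larger scale contributes at least $-(\kappa-1)c_{\lambda'}x$. Hence
$$\psi(x)-\gamma\psi(Kx)\ge\tfrac12(1-\gamma)c_\lambda x-(\kappa-1)\,x\sum_{\lambda'>\lambda}c_{\lambda'}=x.$$
By Lemma 1, the Lipschitz constant is at most $\sum_\lambda c_\lambda$. This is at most $8n/(1-\gamma)$ if $\kappa=1$, and it is $2^{O(n)}$ if $\kappa>1$. ∎

> **Theorem 3.** Let $f$ be max or mellowmax, let $\Phi=\infty$, and fix $\eta\in(0,1)$. The following factors hold for approximating the value-aware error.
>
> | Regime | Achieved by a multiple of $W$ | NP-hard with two actions |
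> |---|---|---|
> | $\kappa<1$ | $\frac{1+\kappa}{1-\kappa}$ | any constant below $\frac1{20(1-\kappa)}$ |
> | $\kappa=1$ | $O(n)$ | $n^{1-\eta}$ |
> | $\kappa>1$ | $2^{O(n)}$ | $2^{n^{1-\eta}}$ |

*Proof.* The middle column follows from Lemmas 2 and 7. For hardness, (O1)–(O3) let us take $K\ge1$ and $f=\max$. Start from a formula of size $\sigma$ as in Fact 2, and let $\mathcal A=\{0,1\}$.

*Construction.* Build $m$ consecutive stages, each with four layers.

1. A root, whose row is uniform over the clause nodes of the stage.
2. A node for each clause $c$. Under action $a$ it has entry $1$ at the node $(c,a)$.
3. The nodes $(c,a)$. Under action $a'$, such a node points to the variable of literal number $a+a'+1$ of $c$. The entry is $1$ for a positive literal and $-1$ for a negative one.
4. A node for each variable. Under action $a$ it has entry $(-1)^a$ at the next root.

The final root, at depth $4m$, has a zero row. Nodes at depth $t\ge0$ have length $K^t$. Set $D=2K^{4m}/(1-\gamma)$. Since $|g_i|\le K^{4m}/(1-\gamma)$, the size condition of Lemma 4 always holds. Let $\xi v$ be the gap at the first root.

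*Satisfiable formulas.* Direct each clause to a true literal. At false variables, take action $1$ and $r_i=-\ell_i$. At true variables take action $0$, and take $r_i=\ell_i$ at all nodes other than false variables. Lemma 4 gives
$$N(\xi)\ge\sum_{t=0}^{4m}\kappa^t.$$

*Formulas that are at most $9/10$ satisfiable.* Give each variable a value in $[-1,1]$, and each negated literal the opposite value. The average over clauses of the largest literal value is a convex function, so it is maximized at a vertex of the cube. There it is at most $2\cdot\frac9{10}-1=\frac45$. By symmetry, the average of the smallest literal value is at least $-\frac45$.

Fix an admissible reward, and let $H_k=|g_i|/\ell_i$ at the root of depth $4k$. At the variable nodes of that stage, $|g_i|/\ell_i\le1+\kappa H_{k+1}$. Applying (2) to the first three layers gives
$$H_k\le1+\kappa+\kappa^2+\tfrac45\kappa^3(1+\kappa H_{k+1}),\qquad H_m\le1.$$
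Consequently,
$$N(\xi)\le\sum_{t=0}^{4m}\kappa^t(4/5)^{\lfloor t/4\rfloor}.$$

*The ratio.* For $\kappa\le1$ the last sum is at most $20$. So the ratio between the two cases exceeds any constant below $1/(20(1-\kappa))$ when $\kappa<1$ and $m$ is a large constant. It is at least $m/5$ when $\kappa=1$.

For $\kappa>1$, each term of the last sum is at most $\frac54\max\{1,\kappa^{4m}(4/5)^m\}$. The ratio is then at least
$$\frac{4\min(\kappa^4,5/4)^m}{5(4m+1)}=2^{\Omega(m)}.$$
Finally, $n=O(m\sigma)$. Taking $m=\sigma^{\lceil2/\eta\rceil}$ gives $n^{1-\eta}=o(m)$, and all numbers have polynomially many bits. This proves the last two rows. ∎

## 7 Conclusion and Future Work

In a fixed environment with $\gamma K<1$, VAML and Wasserstein agree up to the factor $(1+\gamma K)/(1-\gamma K)$ in the value-aware error. For max and mellowmax planners, no polynomial-time loss or selection rule improves this factor unless P = NP. The same holds for the Wasserstein bound on planning error when $K\ge1$. For $\epsilon$-greedy planners a better factor is possible, and comparing occupancies achieves the best one.

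These are worst-case results, and they leave open better losses for structured environments, such as low-dimensional ones. We have not determined the exact threshold for two actions, or for planning error when $K<1$. Our mellowmax bounds use rewards that are large compared with $1/\beta$. Since mellowmax tends to the tractable mean operator as $\beta\to0$, it would be interesting to find the threshold at each fixed reward scale.
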